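# The Sample Complexity of Measuring Additive Compositionality under the Generalized Zipf's Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much text is needed to measure the squared error of approximating the logarithmic context vector of a bigram by the average of its two word vectors. We use the overlapping-context model of Tian, Okazaki and Inui, with Zipf intensities drawn independently for $n$ context words, independent context tokens, and fixed collocation parameters in $(0,1)$. As $n\to\infty$ and then $\varepsilon\to0$, accuracy $\varepsilon$ requires $(\frac14+o(1))\,n\ln^2(1/\varepsilon)$ context tokens of the bigram, and this number suffices. With a small multiple of $n$ tokens, no estimator does appreciably better in the worst case than a constant guess. Complementing low frequencies by Zipf's law, with common or independent random tie-breaking, needs at least order $n\ln n$ tokens. We also find the exact threshold for testing the generalized Zipf's law against any fixed alternative with the same asymptotic tail.

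## 1. Introduction

A short phrase is often represented by the average of its word vectors. Tian, Okazaki and Inui [8] studied this practice for the vectors $\mathbf w_t$ obtained by centering $(\ln\Pr(c|t))_c$, where $c$ ranges over $n$ context words. They argued that the error

$$\mathcal E_n:=\frac1n\Big\|\mathbf w_{t_1t_2}-\frac12(\mathbf w_{t_1}+\mathbf w_{t_2})\Big\|^2$$

is at most $\frac12(\tau_1^2+\tau_2^2+\tau_1\tau_2)$, where $\tau_j$ is the proportion of occurrences of $t_j$ outside the bigram. Their argument rests on a generalized Zipf's law for co-occurrences. To check the bound on a corpus, they tested this law on the high counts and used it to complement the low ones. The journal version [9] develops the theory for an ideal, infinite corpus.

However, $\mathcal E_n$ weights all context words equally, and many of them are never seen with the bigram. In [8], $n=22{,}000$ and a bigram is admitted after 200 occurrences, which supply at most 1,600 context tokens. In this paper, we determine how far any treatment of the missing counts can go. The model (Section 2.1) has i.i.d. Zipf intensities, independent tokens and fixed $\tau_1,\tau_2\in(0,1)$. The bigram has $bn$ context tokens, and $n\to\infty$.

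Our main result (Section 2) is that the least $b$ at which the error can be measured to accuracy $\varepsilon$ is

$$b(\varepsilon)=\Big(\frac14+o(1)\Big)\ln^2\frac1\varepsilon\qquad(\varepsilon\to0).$$

In the same model, we show the following.

**(A)** The lower bound comes from an explicit pair of languages. Both satisfy the Zipf assumption exactly and have the nonnegative correlations used in [8] (Section 2.3).

**(B)** Every possible value of the error is approximated by a language that, for small enough $b>0$, cannot be distinguished from one with independent intensities (Section 3.1).

**(C)** If $b=o(\ln n)$, the error computed from complemented vectors does not depend on the language in the limit. It tends to $0$ when ties are broken in a common order, and to $3/2$ when they are broken independently at random (Section 3.2).

**(D)** A fixed departure from the generalized Zipf's law that preserves its asymptotic tail becomes detectable at a sharp threshold. The threshold is the first point at which the two Hankel transforms differ (Section 4).

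The closest earlier results concern estimation of the unseen. Valiant and Valiant [10] and Orlitsky, Suresh and Wu [3] showed that counts allow extrapolation by a logarithmic factor, and [5] treats several populations. For the support size of a distribution with masses at least $1/k$, Wu and Yang [11] obtained sample complexity of order $\frac{k}{\ln k}\ln^2\frac1\varepsilon$, with a leading constant between $1/(2e^2)$ and $1/2.494$. Taking $k=n\ln n$ suggests the order of our answer. Their lower bound, however, alters the distribution of frequencies. Here that distribution is prescribed, and only the dependence among three samples is unknown. We obtain matching constants for this problem.

Several ideas are borrowed. Unbiased estimation of an approximating function goes back at least to [2], and the pairing of linear estimators with $\chi^2$ bounds from complex analysis follows [4]. Laguerre expansions of Poisson mixtures appear in [1], and the Bessel function $J_0$ appears in [3]. Our oscillating perturbation is modeled on Stieltjes' examples for the moment problem [7].

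## 2. Measuring the Error

In this section, we set up the model, describe what a corpus reveals, and derive the main result. The letter $C$ denotes constants that may change from line to line.

### 2.1 Languages and Corpora

Let $P$ be the Zipf law, $P([x,\infty))=1/x$ for $x\ge1$. Under $P$ the variable $\ln X$ is exponential with rate 1, as in Theorem 1 of [8]. A *language* is a law $Q$ of a triple $(X_0,X_1,X_2)$ whose three marginals are $P$. We write $\mathcal Z$ for the set of languages.

Each context word $c$ receives an independent triple from $Q$. The coordinates $j=0,1,2$ belong to the bigram, to $t_1$ outside the bigram, and to $t_2$ outside the bigram. Put $p_j(c):=X_j(c)/\sum_{c'}X_j(c')$. The overlap model of [8] is

$$\Pr(c|t_1t_2)=p_0(c),\qquad \Pr(c|t_j)=(1-\tau_j)p_0(c)+\tau_jp_j(c)\quad(j=1,2).$$

We say that a positive variable $X$ has a *Zipf tail* if $x\Pr(X>x)\to1$. For $n$ independent copies of such a variable,

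$$\frac1{n\ln n}\sum_cX(c)\to1\quad\text{in probability}.\tag{1}$$

Indeed, with probability tending to 1 no term exceeds $n\ln n$. The sum truncated at that level has mean $(1+o(1))n\ln n$ and variance $O(n^2\ln n)$.

By (1) and the law of large numbers, $\mathcal E_n$ converges in probability to

$$\mathcal E(Q):=\operatorname{Var}_Qf,\qquad f:=\ln X_0-\frac12\sum_{j=1}^2\ln\big((1-\tau_j)X_0+\tau_jX_j\big).$$

Put $r_0:=1$ and $r_j:=\tau_j/(1-\tau_j)$ for $j=1,2$. A *corpus of density $b$* consists of $\lfloor r_jbn\rfloor$ independent tokens from $p_j$, for each $j=0,1,2$. The counts of $t_j$ are the sums of the counts in samples $0$ and $j$. Two hypotheses are *indistinguishable* if the total variation distance between their laws of the data tends to 0 as $n\to\infty$.

We define $b(\varepsilon)$ as the infimum of the densities $b>0$ at which some estimator $\widehat{\mathcal E}_n$ satisfies

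$$\Pr\nolimits_Q\big(|\widehat{\mathcal E}_n-\mathcal E(Q)|>\varepsilon\big)\to0\quad\text{for every }Q\in\mathcal Z .$$

### 2.2 What a Corpus Reveals

The Hankel transform of a finite signed measure $\mu$ on $(0,\infty)$ is

$$\widehat\mu(u):=\int J_0(2\sqrt{ux})\,d\mu(x).$$

The next two lemmas, proven in Appendix A, show that $bn$ tokens reveal this transform for $u<b$ and cannot detect a change confined to frequencies beyond $b$.

**Lemma 1.** *Let the pairs $(X(c),Y(c))$ be i.i.d., with a fixed law for $Y$. The data are all the $Y(c)$, together with $\lfloor bn\rfloor$ tokens drawn with probabilities proportional to $X(c)$. Consider two hypotheses:*

1. *$X\sim P$ independently of $Y$.*
2. *$X$ has a Zipf tail and conditional laws $Q_y$ given $Y=y$, where $\sup_y\int x^{3/4}dQ_y<\infty$ and $\widehat Q_y=\widehat P$ on $[0,u]$ for every $y$.*

*If $b<u$, the hypotheses are indistinguishable.*

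For the converse, introduce the coordinates $v_j:=\sqrt{r_j(x_j-1)}$. A function has *bandwidth $\sigma$* if it has the form

$$F(x_0,x_1,x_2)=\int\prod_{j=0}^2\cos(\omega_jv_j)\,d\nu(\omega)$$

for a finite signed measure $\nu$ on the Euclidean ball $|\omega|\le\sigma$. Such a function is bounded and continuous on $[0,\infty)^3$, including the region where some $v_j$ is imaginary.

**Lemma 2.** *Let $F$ have bandwidth $\sigma<2\sqrt b$. There is an estimator, computed from a corpus of density $b$, that converges in probability to $E_QF$ for every law $Q$ whose marginals have Zipf tails.*

The two descriptions are linked by the identity

$$J_0\big(s\sqrt{1+v^2}\big)=\frac1{2\pi}\int_0^{2\pi}\cos(s\cos\vartheta)\cos(sv\sin\vartheta)\,d\vartheta.\tag{2}$$

For real $v$ this is the circular average of a plane wave at the point $(1,v)$. It extends to complex $v$ by analyticity.

Under the substitution $x=1+v^2$, the law $P$ corresponds to the density $p(v):=|v|/(1+v^2)^2$ on $\mathbb R$. For a bounded function $h$ on $[1,\infty)$, put $h^\sharp(v):=h(1+v^2)p(v)$. We call $h$ *$\sigma$-null* if the Fourier transform of $h^\sharp$ vanishes on $[-\sigma,\sigma]$. In that case $\int h\,dP=0$, and (2) gives

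$$\widehat{hP}=0\quad\text{on }[0,\sigma^2/4].\tag{3}$$

### 2.3 Main Result

**Theorem 1.** *For fixed $\tau_1,\tau_2\in(0,1)$,*

$$b(\varepsilon)=\Big(\frac14+o(1)\Big)\ln^2\frac1\varepsilon\qquad(\varepsilon\to0).$$

*The lower bound remains valid if the estimator is given every $X_1(c)$ and $X_2(c)$ exactly.*

**(A)** We begin with the lower bound. For $\sigma>0$, define

$$h_\sigma(x):=\sin\big(\sigma\sqrt{x-1}+4\arctan\sqrt{x-1}\big),\qquad\kappa(v):=\frac{-iv}{(1-iv)^4}.$$

On the real line, the real part of $e^{i\sigma v}\kappa(v)$ is $h_\sigma^\sharp(v)$, and its imaginary part is odd. Hence, for every $P$-integrable $\Phi$,

$$I(\Phi):=\int\Phi\,h_\sigma\,dP=\int_{\mathbb R}\Phi(1+v^2)\,e^{i\sigma v}\kappa(v)\,dv.\tag{4}$$

In the upper half-plane, $\kappa$ is holomorphic and $O(|v|^{-3})$, and $\cos(\omega v)e^{i\sigma v}$ is bounded when $|\omega|\le\sigma$. Closing the contour there shows that $h_\sigma$ is $\sigma$-null.

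Let $\eta(x)=1$ for $x\le2$ and $\eta(x)=-1$ otherwise, so that $\int\eta\,dP=0$. Our two languages are

$$Q_0:=P^{\otimes3},\qquad Q_\sigma:=\big(1+h_\sigma(x_0)\eta(x_1)\big)P^{\otimes3}.$$

Both belong to $\mathcal Z$. By (3) and Lemma 1 with $Y=(X_1,X_2)$, they are indistinguishable at every density $b<\sigma^2/4$. Samples 1 and 2 add nothing, because they can be generated from the values $Y(c)$. The following is proven in Appendix B.

**Lemma 3.** *We have $I(\ln)<0$, and as $\sigma\to\infty$,*

$$\mathcal E(Q_0)-\mathcal E(Q_\sigma)=(1+o(1))\frac{\pi\ln2}{8\sigma}e^{-\sigma}.$$

Fix $\rho\in(0,1)$ and take $\sigma=\rho\ln(1/\varepsilon)$. For small $\varepsilon$ the gap exceeds $2\varepsilon$, so an estimator of accuracy $\varepsilon$ would distinguish the two languages. Therefore $b(\varepsilon)\ge\frac{\rho^2}4\ln^2(1/\varepsilon)$.

In both languages, $X_2$ is independent of $(X_0,X_1)$. The covariance of $\ln X_0$ and $\ln X_1$ is $0$ under $Q_0$ and $-I(\ln)\ln2>0$ under $Q_\sigma$. So assuming nonnegative correlations, as in [8], does not make the problem easier.

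For the upper bound, we write $f$ in the coordinates $v$:

$$f=\ln(1+v_0^2)-\frac12\sum_{j=1}^2\ln\big(1+(1-\tau_j)(v_0^2+v_j^2)\big).\tag{5}$$

For $v\in\mathbb C^3$, the argument of each logarithm has real part at least $1-|\operatorname{Im}v|^2$. Thus $f$ is holomorphic for $|\operatorname{Im}v|<1$ whatever $\tau_1,\tau_2$ are, which is why the leading constant does not depend on them. Appendix B turns this into an approximation bound.

**Lemma 4.** *Let $\rho\in(0,1)$ and $l\in\{1,2\}$. For every $\sigma\ge2$ there is a function $F$ of bandwidth $\sigma$ with*

$$\sup_{Q\in\mathcal Z}E_Q|F-f^l|\le C\sigma e^{-\rho\sigma},$$

*where $C$ depends only on $\rho,\tau_1,\tau_2$.*

Since $|f|\le\max_j\ln X_j$, the mean $E_Qf$ is bounded on $\mathcal Z$. At any density $b>\sigma^2/4$, Lemmas 2 and 4 therefore estimate $E_Qf^2-(E_Qf)^2$ to within $C\sigma e^{-\rho\sigma}$. This is less than $\varepsilon$ when $\sigma=\rho^{-2}\ln(1/\varepsilon)$ and $\varepsilon$ is small. Hence $b(\varepsilon)\le\frac1{4\rho^4}\ln^2(1/\varepsilon)$. Letting $\rho\to1$ in both bounds proves Theorem 1. ∎

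## 3. Sparse Corpora

Theorem 1 concerns high accuracy. In this section, we show that even a rough measurement needs a linear number of tokens, and that complementing needs more.

### 3.1 Any Dependence Can Be Hidden

Let $\mathcal E_{\max}:=\sup_{Q\in\mathcal Z}\mathcal E(Q)$, which is finite. The minimum of $\mathcal E$ is $0$, attained when $X_0=X_1=X_2$. A constant guess thus achieves accuracy $\mathcal E_{\max}/2$.

**Theorem 2.** *The languages that are indistinguishable from $P^{\otimes3}$ at some positive density are weakly dense in $\mathcal Z$. Consequently, $b(\varepsilon)>0$ if and only if $\varepsilon<\mathcal E_{\max}/2$.*

**(B)** In particular, a sufficiently sparse corpus cannot tell almost perfect additive compositionality from almost the worst possible. The proof uses the following lemma, proven in Appendix C.

**Lemma 5.** *Let $\phi$ be bounded and compactly supported on $[1,\infty)$, with $\int\phi\,dP=0$. For every $\delta>0$ there are $\sigma>0$ and a $\sigma$-null function $h$ such that $\|h-\phi\|_\infty\le\delta$ and $h(x)\to0$ as $x\to\infty$.*

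*Proof of Theorem 2.* Let $X\sim P$, and let $Y$ be a random vector with law $\Pi$, depending on $X$ in any way. We claim that the law of $(X,Y)$ is a weak limit of laws $q\cdot(P\otimes\Pi)$ with the same two marginals, where each $q$ is bounded and has a $\sigma>0$ such that $q(\cdot,y)-1$ is $\sigma$-null for all $y$.

Divide $[1,\infty)$ into consecutive intervals $U_1,\dots,U_{k+1}$ of equal $P$-mass. The index $\iota:=\lceil k(1-1/X)\rceil$ is uniform on $\{1,\dots,k\}$. Put

$$\pi_l(y):=\Pr(\iota=l\mid Y=y),\qquad\phi_l:=k\mathbf 1_{U_l}-\mathbf 1_{U_1\cup\dots\cup U_k},$$

$$q_k(x,y):=1+\sum_{l=1}^k\Big(\pi_l(y)-\frac1k\Big)\phi_l(x).$$

Then $q_k=k\pi_l(y)$ on $U_l$ for $l\le k$, and $q_k=1$ on $U_{k+1}$. So $q_k$ is the density of $(X',Y)$, where $X'$ is drawn from $P$ conditioned on $U_\iota$ with probability $k/(k+1)$, and conditioned on $U_{k+1}$ otherwise. In the first case $|1/X'-1/X|\le2/k$. Hence $(X',Y)$ converges in law to $(X,Y)$ as $k\to\infty$.

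By Lemma 5, choose $\sigma$-null functions $h_l$, with a common $\sigma>0$, such that $\|h_l-\phi_l\|_\infty\le\delta/2$. Define

$$q(x,y):=1+(1-\delta)\sum_{l=1}^k\Big(\pi_l(y)-\frac1k\Big)h_l(x).$$

Since $\sum_l|\pi_l-1/k|\le2$, we have $|q-\delta-(1-\delta)q_k|\le\delta$. Thus $q\ge0$, and $q$ is within $3\delta$ of $q_k$ in $L^1(P\otimes\Pi)$. The marginals are correct because $\int h_l\,dP=0$ and $E\pi_l(Y)=1/k$. This proves the claim.

Now take any $R\in\mathcal Z$. Apply the claim to $(X_1,X_2)$, obtaining a law $\Pi'$ weakly close to that of this pair. Weakly close laws can be coupled so that the variables are close in probability. Gluing such a coupling to $R$ gives $R'\in\mathcal Z$, weakly close to $R$, under which $(X_1,X_2)\sim\Pi'$. Apply the claim again under $R'$, with $X=X_0$ and $Y=(X_1,X_2)$. The result is a language $Q$ as close to $R$ as we wish.

For small $b$, Lemma 1 and (3) show that $Q$ is indistinguishable from $P\otimes\Pi'$. Used with $X=X_1$, $Y=(X_0,X_2)$ and density $r_1b$, they also show that $P\otimes\Pi'$ is indistinguishable from $P^{\otimes3}$. This proves the density statement.

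The function $f$ is continuous and $f^2$ is uniformly integrable over $\mathcal Z$, so $\mathcal E$ is weakly continuous. If $\varepsilon<\mathcal E_{\max}/2$, we therefore obtain two languages, indistinguishable at some positive density, whose errors differ by more than $2\varepsilon$. Hence $b(\varepsilon)>0$. The constant guess gives the converse. ∎

The infinite mean of $P$ is essential to Lemma 5. For a law with finite mean, differentiating (3) at $u=0$ would give $\int xh\,dP=0$, and this constraint would pass to uniform limits.

### 3.2 Complementing Low Frequencies

We recall the procedure of [8], which is applied to each of $t_1$, $t_2$ and $t_1t_2$. Choose a threshold $m$ reached by $k\ge1$ of the counts, and put $\tilde m:=\lceil m\rceil k/n$. Keep those $k$ counts. Replace the others by independent draws from the density proportional to $x^{-2}$ on $[\tilde m,m)$, assigned so that ranks are preserved. Then take logarithms and center. Let $\widetilde{\mathcal E}_n$ be the error computed from the three resulting vectors.

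Equal counts, and zeros in particular, must be ranked by some order on the lexicon. This order is not specified in [8], and we consider two natural choices.

**Theorem 3.** *Let $Q\in\mathcal Z$, let the density be $b=b_n=o(\ln n)$, and let the thresholds, which may depend on the data, be bounded away from 0. Then, in probability:*

1. *$\widetilde{\mathcal E}_n\to0$ if the three targets use the same order to break ties;*
2. *$\widetilde{\mathcal E}_n\to3/2$ if they use independent uniformly random orders.*

**(C)** The proof is in Appendix C. Under either rule, complementing needs at least order $n\ln n$ tokens. By Theorem 1, order $n$ tokens suffice for any fixed accuracy, and by Theorem 2 this order cannot be reduced for any nontrivial accuracy.

## 4. Testing the Generalized Zipf's Law

So far the Zipf law has been assumed. In this section, we test it for a single target with i.i.d. intensities, from $\lfloor bn\rfloor$ context tokens.

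**Theorem 4.** *Let $Q$ be a law on $(0,\infty)$ with a Zipf tail, and put*

$$b^*(Q):=\inf\{u\ge0:\widehat Q(u)\ne\widehat P(u)\}.$$

1. *If $b<b^*(Q)$, the intensity laws $P$ and $Q$ are indistinguishable.*
2. *If $b>b^*(Q)$, some test separates them with both error probabilities tending to 0.*
3. *Every positive number equals $b^*(Q)$ for some such $Q$. Every law on $[1,\infty)$ is a weak limit of such laws with $b^*(Q)>0$.*

*Proof.* A Zipf tail implies a finite moment of order $3/4$, so part 1 is Lemma 1 with constant $Y$. For part 2, choose $u<b$ with $\widehat Q(u)\ne\widehat P(u)$. By (2), the function $J_0(2\sqrt{ux_0})$ has bandwidth $2\sqrt u$. The estimator in Lemma 2 then uses sample 0 alone and converges to the Hankel transform at $u$.

For part 3, take $Q=(1+h_\sigma)P$. Integration by parts gives $\int_w^\infty e^{i\sigma v}\kappa(v)\,dv=O(w^{-3})$, so $Q$ has a Zipf tail. By (3), $b^*(Q)\ge\sigma^2/4$. Since $\kappa=(1-iv)^{-3}-(1-iv)^{-4}$, we have

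$$\frac1{2\pi}\int e^{-itv}\kappa(v)\,dv=\Lambda(t):=\Big(\frac{t^2}2-\frac{t^3}6\Big)e^{-t}\,\mathbf 1_{t>0}.$$

Equations (2) and (4) now give

$$(\widehat Q-\widehat P)(s^2/4)=\int_0^{2\pi}\cos(s\cos\vartheta)\,\Lambda(s\sin\vartheta-\sigma)\,d\vartheta .$$

For $s$ slightly above $\sigma$, only angles near $\pi/2$ contribute, and the integrand is positive there. Hence $b^*(Q)=\sigma^2/4$.

Finally, the laws $(1+\phi)P$, with $\phi\ge-1$ as in Lemma 5, are weakly dense among laws on $[1,\infty)$. With $h$ from that lemma, $(1+(1-\delta)h)P$ is a law with a Zipf tail and $b^*>0$. It converges to $(1+\phi)P$ as $\delta\to0$. ∎

**(D)** Part 1 applies to every test, including the Kolmogorov–Smirnov test in [8]. By part 3, passing such a test at small density does not establish that the entries of $\mathbf w_t$ have an approximately exponential distribution.

## 5. Discussion

Two logarithms cancel in these results. Zipf's law puts most context probabilities at order $1/(n\ln n)$, while counts carry information about probabilities a factor $\ln n$ below the smallest observable frequency. The relevant measure of corpus size is therefore the number of tokens per context word. For the rarest bigrams admitted in [8], it is at most about $0.07$.

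Our theorems are asymptotic, so they do not by themselves invalidate an experiment at $n=22{,}000$, and we have run no experiments. They neither use nor prove the collocation bound of [8]. Dependent tokens, and accuracies that shrink with $n$, are not covered.

## Appendices

## A. Counts and the Hankel Transform

### A.1 Proof of Lemma 1

Choose $b<b'<u$ and put $\lambda:=b'/\ln n$, with $n$ so large that $\lambda\le\min(1,u)$. Suppose that we observe conditionally independent counts $K(c)\sim\mathrm{Poisson}(\lambda X(c))$ in place of the tokens. By (1), their sum exceeds $bn$ with probability tending to 1 under both hypotheses. Ordering these tokens at random and keeping the first $\lfloor bn\rfloor$ reproduces the original data up to $o(1)$ in total variation. So it suffices to treat the Poisson counts.

Under the first hypothesis, the probability of the count $k$ is

$$P_k=\lambda\int_\lambda^\infty\frac{e^{-\xi}\xi^{k-2}}{k!}\,d\xi\ \ge\ \frac{\lambda}{9(k+1)^2}.\tag{6}$$

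To see the inequality, restrict the integral to $\xi\ge1$. It is then at least $1/(e\,k(k-1))$ for $k\ge2$, and at least $\int_1^\infty e^{-\xi-2(\xi-1)}d\xi=1/(3e)$ for $k\le1$.

Fix $y$ and put $\mu:=Q_y-P$. By assumption, $\int(1+x^{3/4})\,d|\mu|\le M$ with $M$ independent of $y$. Let $\Delta_k$ be the difference between the two conditional probabilities of the count $k$.

The Laguerre polynomials $L_k$ are orthonormal for $e^{-a}da$ on $(0,\infty)$, and $\int_0^\infty e^{-a}L_k(a)a^l\,da=(-1)^kl!\binom lk$. Integrating the series $J_0(2\sqrt{a\xi})=\sum_l(-a\xi)^l/l!^2$ term by term gives

$$\int_0^\infty e^{-a}L_k(a)J_0(2\sqrt{a\xi})\,da=\frac{e^{-\xi}\xi^k}{k!}.$$

Therefore

$$\Delta_k=\int_0^\infty e^{-a}L_k(a)g(a)\,da,\qquad g(a):=\widehat\mu(\lambda a),$$

and $g$ vanishes on $[0,a_0]$, where $a_0:=u/\lambda\ge1$.

The operator $Dg:=-(ag')'+ag'$ is symmetric for $e^{-a}da$ and satisfies $DL_k=kL_k$. Moreover,

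$$D\,J_0(2\sqrt{a\xi})=\xi J_0(2\sqrt{a\xi})-\sqrt{a\xi}\,J_1(2\sqrt{a\xi}).$$

By the standard bounds $|J_0(z)|\le\min(1,z^{-1/2})$ and $|J_1(z)|\le1$, the two terms are at most $\xi^{3/4}a^{-1/4}$ and $\sqrt{a\xi}$ in absolute value. With $\xi=\lambda x\le x$, dominated convergence shows that $g\in C^2(0,\infty)$ and $|g+Dg|\le3M\sqrt a$ for $a\ge1$.

We integrate by parts twice. There are no boundary terms, because $g$ vanishes near 0 and $g,g'$ are bounded. This gives

$$(k+1)\Delta_k=\int_0^\infty e^{-a}L_k\,(g+Dg)\,da.$$

Bessel's inequality and (6) now yield

$$\sum_k\frac{\Delta_k^2}{P_k}\le\frac9\lambda\int_{a_0}^\infty9M^2ae^{-a}\,da\le\frac{162M^2u}{\lambda^2}e^{-u/\lambda}=O\big(n^{-u/b'}\ln^2n\big).$$

Averaging over $y$, the $\chi^2$-divergence for one pair $(K(c),Y(c))$ is $o(1/n)$. For $n$ independent pairs it is $(1+o(1/n))^n-1\to0$, so the total variation distance tends to 0. ∎

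### A.2 Proof of Lemma 2

Choose $b'<b$ and $\gamma\in(0,1)$ with $\sigma^2<4(1-\gamma)b'$, and put $\lambda:=b'/\ln n$. From sample $j$, keep a $\mathrm{Poisson}(r_jb'n)$ number of tokens. That many are available with probability tending to 1. We may therefore assume that, given the intensities, the counts are independent with

$$K_j(c)\sim\mathrm{Poisson}\big(\lambda r_j\theta_jX_j(c)\big),\qquad\theta_j:=\frac{n\ln n}{\sum_cX_j(c)}.$$

For real $\omega$, consider the entire function $T_{j,\omega}(z):=\cos\big(\omega\sqrt{z/\lambda-r_j}\big)$. Let $\widetilde T_{j,\omega}(k)$ be the $k$-th derivative of $e^zT_{j,\omega}(z)$ at $0$. By the Taylor expansion, $E\,\widetilde T_{j,\omega}(K)=T_{j,\omega}(z)$ when $K\sim\mathrm{Poisson}(z)$.

We bound $\widetilde T_{j,\omega}(k)$ by Cauchy's formula on the circle $z=ke^{i\vartheta}$, $|\vartheta|\le\pi$. Put $t:=|\operatorname{Im}\sqrt z|$, so that $t^2=(|z|-\operatorname{Re}z)/2$. Then

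$$|e^z|=e^{k-2t^2},\qquad|T_{j,\omega}(z)|\le e^{|\omega|(t/\sqrt\lambda+\sqrt{r_j})},\qquad t^2\ge k\vartheta^2/\pi^2 .$$

We also have $|\omega|t/\sqrt\lambda-2(1-\gamma)t^2\le\omega^2/(8(1-\gamma)\lambda)$ and $k!\,e^kk^{-k}\le e\sqrt k$. For $|\omega|\le\sigma$ it follows that

$$|\widetilde T_{j,\omega}(k)|\le C\,e^{\omega^2/(8(1-\gamma)\lambda)}\sqrt k\int_{\mathbb R}e^{-2\gamma k\vartheta^2/\pi^2}d\vartheta\le C\,n^{\omega^2/(8(1-\gamma)b')},$$

with $C$ independent of $k$ and $n$. The final bound also holds for $k=0$, where the value is $\cosh(\omega\sqrt{r_j})$.

Our estimator is

$$\frac1n\sum_c\int\prod_{j=0}^2\widetilde T_{j,\omega_j}(K_j(c))\,d\nu(\omega).$$

Each summand is $O(n^{\sigma^2/(8(1-\gamma)b')})=o(\sqrt n)$, so the conditional variance tends to 0. The conditional mean is $\frac1n\sum_cF(\theta_0X_0(c),\theta_1X_1(c),\theta_2X_2(c))$. Since $\theta_j\to1$ by (1) and $F$ is bounded and continuous, this converges in probability to $E_QF$. ∎

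## B. The Two Estimates for Theorem 1

### B.1 Proof of Lemma 3

For $s\ge0$, put $w:=\sqrt{1+s}$. Taking the residue at $v=iw$ in (4) gives

$$I\Big(\frac1{x+s}\Big)=\frac{\pi e^{-\sigma w}}{(1+w)^4}.$$

Since $\ln x=\int_0^\infty\big(\frac1{1+s}-\frac1{x+s}\big)ds$ and $I(1)=0$, we obtain

$$I(\ln)=-2\pi\int_1^\infty\frac{we^{-\sigma w}}{(1+w)^4}\,dw=-(1+o(1))\frac{\pi}{8\sigma}e^{-\sigma}.\tag{7}$$

Let $\bar f:=E_{Q_0}f$ and $g_j(x):=\ln((1-\tau_j)x+\tau_jX_j)$. With expectations over independent $X_1,X_2\sim P$, define

$$A(x):=-E[\eta(X_1)g_1(x)],\qquad B(x):=E\Big[\eta(X_1)\Big(\bar f+\frac{g_1(x)+g_2(x)}2\Big)^2\Big].$$

Expanding the variance about $\bar f$ and using $E\eta(X_1)=0$ gives

$$\mathcal E(Q_\sigma)-\mathcal E(Q_0)=I(A\ln x+B)-\tfrac14I(A)^2.\tag{8}$$

Also $A(0)=-E[\eta(X_1)\ln X_1]=\ln2$.

At $x=1+v^2$, the argument of the logarithm in $g_j$ has real part at least $1-(1-\tau_j)(\operatorname{Im}v)^2$. Hence $A(1+v^2)$ and $B(1+v^2)$ are holomorphic and $O(\ln^2(2+|v|))$ in a strip $|\operatorname{Im}v|<1+\delta_0$, for some $\delta_0>0$. By Cauchy's estimate, their derivatives obey the same bound on the line $\operatorname{Im}v=1$. Moving the contour in (4) to this line gives $I(A)=O(e^{-\sigma})$.

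Now put

$$\Psi(v):=\kappa(v)\Big[\big(A(1+v^2)-A(0)\big)\ln(1+v^2)+B(1+v^2)\Big].$$

This function is continuous on $0\le\operatorname{Im}v\le1$, holomorphic inside, and $O(|v|^{-2})$. Along the line $v=t+i$ it is absolutely continuous with an integrable derivative, since the only singularity of the derivative is logarithmic, at $t=0$. Moving the contour, integrating by parts and applying the Riemann–Lebesgue lemma, we get

$$I\big((A-A(0))\ln x+B\big)=e^{-\sigma}\int_{\mathbb R}e^{i\sigma t}\Psi(t+i)\,dt=o(e^{-\sigma}/\sigma).$$

So the right side of (8) is $I(\ln)\ln2+o(e^{-\sigma}/\sigma)$, and (7) completes the proof. ∎

### B.2 Proof of Lemma 4

We use the Paley–Wiener theorem for tubes [6, Chapter III, Theorem 2.3]. It states that if $\Omega\subset\mathbb R^3$ is an open ball, and $G$ is holomorphic on $\mathbb R^3+i\Omega$ with $\sup_{t\in\Omega}\int|G(v+it)|^2dv<\infty$, then

$$G(v)=\int e^{i\omega\cdot v}\varphi(\omega)\,d\omega\quad\text{with}\quad\sup_{t\in\Omega}\int|\varphi(\omega)|^2e^{-2\omega\cdot t}d\omega<\infty .$$

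Put $W(v):=2+v_0^2+v_1^2+v_2^2$ and $G:=f^l/W$. Let $\Omega$ be any ball about 0 of radius less than 1. On its tube, (5) gives $|f|\le C\ln(2+|\operatorname{Re}v|)$, and $|W|\ge1+|\operatorname{Re}v|^2$. So the theorem applies.

Choose $\rho<\rho'<1$ and finitely many vectors $t$ with $|t|<1$ such that $\max_t(-\omega\cdot t)\ge\rho'|\omega|$ for all $\omega$. Then $\int|\varphi|^2e^{2\rho'|\omega|}d\omega<\infty$, and Cauchy–Schwarz gives $\int|\varphi|e^{\rho|\omega|}d\omega<\infty$. Let $G_\sigma$ be the part of the Fourier integral over $|\omega|\le\sigma-1$. It follows that $|G-G_\sigma|\le Ce^{-\rho\sigma}$ on $\mathbb R^3$.

Let $\chi$ be a real radial Schwartz function with $\chi(0)=1$ and Fourier transform supported in the unit ball. Put $\delta:=e^{-\sigma}$ and

$$F(v):=\chi(\delta v)W(v)G_\sigma(v).$$

The Fourier transform of $F$ is integrable and supported in $|\omega|\le\sigma$, and $F$ is real and even in each coordinate. Thus $F$ has bandwidth $\sigma$. Writing $F-f^l=\chi(\delta v)W(G_\sigma-G)+(\chi(\delta v)-1)f^l$, we obtain

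$$|F-f^l|\le Ce^{-\rho\sigma}\min(W,\delta^{-2})+C\delta\,|v|\ln^2(2+|v|).$$

The marginals alone give $\Pr_Q(W>x)\le C/x$ for all $Q\in\mathcal Z$. Hence the two terms have expectations at most $C\sigma e^{-\rho\sigma}$ and $C\delta$, respectively. ∎

## C. Proofs for Sparse Corpora

### C.1 Proof of Lemma 5

The idea is to cancel the low frequencies of $\phi^\sharp$ by a correction spread over many scales.

Fix even real Schwartz functions $\psi$ and $\zeta$ on $\mathbb R$ with $\zeta(0)=1$, whose Fourier transforms equal 1 and 0, respectively, on $[-1,1]$. For $0<s\le1$, put

$$a_s(v):=\int\phi^\sharp(w)\,s\,\psi(s(v-w))\,dw,\qquad\ell_s(v):=a_s(v)-a_s(0)\zeta(sv).$$

Then $\ell_s$ is even, $\ell_s(0)=0$, and the Fourier transforms of $\ell_s$ and $\phi^\sharp$ agree on $[-s,s]$.

The function $\phi^\sharp$ has compact support, and $\int\phi^\sharp(w)\,dw=\int w\phi^\sharp(w)\,dw=0$. Taylor's formula in $w$ therefore gives $|a_s(v)|\le Cs^3(1+s|v|)^{-4}$ and $|a_s'(v)|\le Cs^4$. Consequently,

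$$|\ell_s(v)|\le Cs^3\min\big(s|v|,(s|v|)^{-4}\big).$$

Since $1/p(v)\le4\max(|v|^{-1},|v|^3)$, we obtain

$$\frac{|\ell_s(v)|}{p(v)}\le\begin{cases}Cs^4&(0<|v|\le1),\\ C\min\big((s|v|)^4,(s|v|)^{-1}\big)&(|v|\ge1).\end{cases}$$

The sum of these bounds over $s=2^{-1},2^{-2},\dots$ is at most a constant $C'$ independent of $v$. Define $h(1):=\phi(1)$ and, for $v\neq0$,

$$h(1+v^2):=\phi(1+v^2)-\frac1{S\,p(v)}\sum_{l=1}^S\ell_{2^{-l}}(v).$$

This function is $2^{-S}$-null, tends to 0 at infinity, and satisfies $\|h-\phi\|_\infty\le C'/S$. It remains to take $S\ge C'/\delta$. ∎

### C.2 Proof of Theorem 3

All limits below are in probability. Let $K_j(c)$ be the counts in sample $j$. By Jensen's inequality, (1) and $E\sqrt{X_j}=2$, the conditional expectation of $\sum_c\sqrt{K_j(c)}$ is at most

$$\Big(\frac{r_jb_nn}{\sum_cX_j(c)}\Big)^{1/2}\sum_c\sqrt{X_j(c)}=o(n).$$

Fix one of the three targets, with counts $K(c)$. Then $\sum_c\sqrt{K(c)}=o(n)$. Hence the number $d$ of context words seen with it is $o(n)$, and so is $\sum_{K(c)\ge1}\ln^2K(c)$.

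Let $z(c)$ be the logarithm of the complemented frequency, minus $\ln\tilde m$. The $k\le d$ retained entries satisfy $0\le z(c)\le\ln K(c)+\ln(n/k)$, so their squares sum to $o(n)$. The other entries form a sample from the rate-1 exponential law truncated at $\ln(m/\tilde m)$, and this level tends to infinity.

Thus the empirical law of $z$ converges to the exponential law, together with its second moment. This is equivalent to $L^2$ convergence of the quantile functions, so

$$\sum_c\Big(z(c)-\ln\frac n{\operatorname{rank}(c)}\Big)^2=o(n).\tag{9}$$

Let $\operatorname{pos}(c)$ be the position of $c$ in the tie-breaking order. For an unseen word, $0\le\operatorname{rank}(c)-\operatorname{pos}(c)\le d$. If also $\operatorname{pos}(c)\ge\delta n$, the logarithms of rank and position differ by at most $d/(\delta n)\to0$.

There are at most $\delta n+d$ other words. Their contribution to $\sum_c\ln^2(\operatorname{rank}(c)/\operatorname{pos}(c))$ is at most $4\sum_{l\le\delta n+d}\ln^2(n/l)$, which is an arbitrarily small multiple of $n$ when $\delta$ is small. So (9) also holds with $\operatorname{pos}$ in place of $\operatorname{rank}$.

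Each complemented vector is therefore within $o(\sqrt n)$ of the centered vector $(\ln(n/\operatorname{pos}(c)))_c$, whose squared norm is $(1+o(1))n$. With a common order these three vectors coincide, and $\widetilde{\mathcal E}_n\to0$. With independent random orders their inner products have mean 0 and variance $O(n)$, so $\widetilde{\mathcal E}_n\to1+\frac14+\frac14=\frac32$. ∎
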